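\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amssymb,amsthm,mathtools,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assump}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ho}{\mathring{h}}
\newcommand{\ppre}{p_{\rm pre}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Score Error under Convex Hard Constraints:\\ Sharp Bounds for Diffusion Guidance with Strongly Log-Concave Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pretrained diffusion model can be forced to satisfy a hard constraint $S$ by adding the Doob guidance of its own dynamics. We determine how much this amplifies a small uniform score error $\eps$, for the variance preserving model with smooth, strongly log-concave data and convex $S$. The answer is governed by the \emph{guidance length} $\ell(S)$, the expected length of the exact guidance drift over the last unit of time. Put $\theta=\eps(1+\ell(S))$. For every convex $S$ that is invariant along some direction, the worst-case error of the conditional law has order $\min\{\theta,1\}$ in total variation and $\min\{\theta,\sqrt\theta\}$ in Wasserstein distance. The constants depend only on the curvature bounds of the data. In particular, the Wasserstein error is not stable uniformly in the probability $\rho$ of the constraint, as Guo, Tang and Xu had suggested: for a planar Gaussian and a distant half-plane it reaches order $\sqrt\eps\,\log^{1/4}(1/\rho)$. We also bound $\ell(S)$ sharply in terms of the distance by which conditioning moves the data. There are polyhedra that move Gaussian data by distance at most one and have guidance length of order $\sqrt{\log\log(1/\rho)}\to\infty$. For arbitrary convex sets, we identify the first-order Wasserstein sensitivity up to factors polylogarithmic in the dimension.
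\end{abstract}

\section{Introduction}
\label{sc1}

A stress test asks how a system behaves given that a rare event has occurred. The event usually involves a few variables, such as the return of one stock, and the object of interest is the response of all the others. Diffusion models are attractive for this task because one pretrained model can be conditioned on many events. The model is never exact, however, and conditioning selects the trajectories on which its errors happen to favor the event. One would like to know how large the resulting bias can be.

Guo, Tang and Xu \cite{GTX} condition a pretrained process $\{Y_t\}_{0\le t\le T}$ on $\{Y_T\in S\}$ by adding the drift $\nabla\log h$, where
\[
h(t,y)=\mathbb P(Y_T\in S\mid Y_t=y).
\]
They learn $h$ from trajectories of the pretrained model, without access to the data. With perfect learning, the target of their method is therefore the conditioned model $\ppre^S$, and it remains to compare this law with the conditioned data $p^S_{\rm data}$. For a score error $\eps$ and a constraint of probability $\rho$, their total variation bound is proportional to $\eps/\rho$ \cite[Theorem 4.4]{GTX}. For strongly log-concave data and a uniform score error, their Wasserstein bound \cite[Theorem 4.6]{GTX} has the form
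\begin{equation}\label{eq:GTX}
\text{initialization error}+C(\eps+\eta+\gamma),
\end{equation}
where $\eta$ is the guidance error and $\gamma$ measures the error in the Jacobian of the score. Since $\rho$ does not appear in \eqref{eq:GTX}, they conclude that rare events make total variation ill-conditioned but leave Wasserstein distance stable \cite[Remark 4.7]{GTX}. One hypothesis behind \eqref{eq:GTX} fails whenever $\rho<1$ (see Remark \ref{rk:x}), so this conclusion has remained unsettled.

\paragraph{Our work and contribution.}
We find the exact order of the amplification. We consider the variance preserving model, data $p_{\rm data}=e^{-U}$ with $\kappa I\preceq\nabla^2U\preceq\kappa^{-1}I$, a convex set $S$, and score errors bounded uniformly by $\eps\le\eps_0(\kappa)$. The model is initialized exactly. Let $\ho$ be the $h$-function of the error-free model, and define under that model
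\[
\ell(S)=\E\left[\int_{T-1}^T|\nabla\log\ho(t,Y_t)|\,dt\;\middle|\;Y_T\in S\right],
\qquad \theta=\eps\,(1+\ell(S)).
\]
Call a unit vector $u$ a \emph{free direction} if $S+\R u=S$. Any constraint on fewer than $d$ linear functionals has one. Our main result (Theorems \ref{thm:up} and \ref{thm:low}) is that for \emph{every} convex $S$ with a free direction,
\begin{equation}\label{eq:main}
\sup d_{TV}(\ppre^S,p^S_{\rm data})\asymp\min\{\theta,1\},
\qquad
\sup W_2(\ppre^S,p^S_{\rm data})\asymp\min\{\theta,\sqrt\theta\},
\end{equation}
where the suprema run over score errors. The constants do not depend on the dimension, the horizon or the set. Thus the two distances share one condition number, $1+\ell(S)$. The Wasserstein lower bound is already attained by the conditional mean of the unconstrained coordinate.

We then relate $\ell(S)$ to geometry. Let $D=W_2(p^S_{\rm data},p_{\rm data})$. Theorem \ref{thm:len} gives
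\begin{equation}\label{eq:intro-len}
cD-1\le\ell(S)\le CD\sqrt{\log\Big(2+\frac{\min\{d,\log(1/\rho)\}}{D^2}\Big)} .
\end{equation}
In fixed dimension, the amplification depends on how far the constraint moves the data, and rarity alone is harmless. A distant half-plane moves the data far, and it rules out \eqref{eq:GTX} with a constant independent of $S$ (Corollary \ref{cor:half}). In high dimension $\rho$ matters even when $D\le1$: we construct polyhedra attaining the upper bound in \eqref{eq:intro-len} (Theorem \ref{thm:poly}).

Three further results delimit the phenomenon. For convex sets with no free direction, we compute the first-order Wasserstein sensitivity up to powers of $\log d$ (Theorem \ref{thm:all}). If the inexact model is guided by $\ho$ in place of its own $h$, the error is $O(\eps)$ for every convex $S$ (Proposition \ref{prop:data}), so the amplification comes from learning the guidance on the model. Finally, for general data and mean-square score errors, the factor $1/\rho$ in the total variation bound improves to $1/\sqrt\rho$ and no further (Proposition \ref{prop:L2}). All results concern continuous-time SDE sampling, and all lower bounds use score errors chosen for the given set.

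\paragraph{Literature review.}
Apart from \cite{GTX}, the closest bound is \cite[Theorem 5.4]{ZY}, in which the pretraining error is again multiplied by $1/\rho$. Much of the recent theory of Doob guidance concerns estimation of the guidance term \cite{CDJ,SBW,Su}; the error studied here persists when that term is exact. Luo, Yao and Li \cite{LYL} describe a different mechanism, by which classifier-free guidance activates score errors that are otherwise invisible. Xun, Gupta and Price \cite{XGP} obtain robustness for log-concave priors and linear measurements by changing the sampler. Giapitzakis, Moitra, Risteski and Rohatgi \cite{GMRR} study the accumulation of score error without conditioning. General stability bounds are available for posteriors \cite{CL,Sp} and for rare-event probabilities \cite{DKPR}. We know of no earlier upper and lower bounds on the effect of score error that match for each individual constraint.

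Several of our tools are borrowed. Lemma \ref{lem:shift} is a coupling by change of measure \cite{ATW,AC}. Comparing a transport distance with an integral of root Fisher information goes back to Otto and Villani \cite{OV}, and Chewi, Eichinger and Pooladian \cite{CEP} recently bounded the Fisher information along Ornstein--Uhlenbeck flows in terms of $W_2$. Our polyhedra are built from a variant of Nazarov's random polytope \cite{Na}. We combine them over geometrically spaced scales, as is done for the length of Euclidean gradient flows in \cite{GBR}.

\paragraph{Organization of the paper.}
Section \ref{sc2} fixes the model. Section \ref{sc3} develops the guidance length, and Section \ref{sc4} proves \eqref{eq:main} and \eqref{eq:intro-len}. Section \ref{sc5} contains the extensions and Section \ref{sc6} the examples.

\paragraph{Notations.}
\begin{itemize}[itemsep=3pt]
\item $|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ the supremum norm.
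\item $d_{TV}$, $W_2$ and $d_{KL}(\nu,\pi)=\int\log(d\nu/d\pi)\,d\nu$ have their usual meanings.
\item $C_P(\pi)$ is the least constant such that $\Var_\pi f\le C_P(\pi)\,\E_\pi|\nabla f|^2$ for all smooth $f$.
\item A law and its density share a symbol.
\end{itemize}
Positive constants $c,C,C_0,\eps_0,\dots$ depend only on $\kappa$, and $c,C$ may vary between occurrences. We write $A\asymp A'$ for $cA'\le A\le CA'$.

\section{Background on diffusion guidance}
\label{sc2}

After a time change, every variance preserving forward process is $dX_\tau=-\frac12X_\tau\,d\tau+dW_\tau$. Hence $X_\tau$ has the law of $a_\tau X_0+s_\tau Z$, where
\[
a_\tau=e^{-\tau/2},\qquad s_\tau^2=1-e^{-\tau},\qquad Z\sim\mathcal N(0,I)\text{ is independent of }X_0 .
\]
Write $p=p_{\rm data}$, $\rho=p(S)$ and $\mu=p^S_{\rm data}=p(\cdot\mid S)$. Let $p_\tau$ and $\mu_\tau$ be the laws of $X_\tau$ when $X_0\sim p$ and $X_0\sim\mu$. Fix a horizon $T\ge1$. \emph{Throughout, sampling time $t$ and noise time $\tau$ are related by $\tau=T-t$.}

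The pretrained model with score error $\xi$ is
\begin{equation}\label{eq:pre}
dY_t=\big(b(t,Y_t)+\xi(t,Y_t)\big)dt+dB_t,\qquad Y_0\sim p_T,\qquad b(t,y)=\tfrac12y+\nabla\log p_\tau(y).
\end{equation}
For bounded Borel $\xi$, it is understood in the weak sense through Girsanov's theorem. Its terminal law is $\ppre$, and $\ppre^S=\ppre(\cdot\mid S)$. Adding the drift $\nabla\log h$ and starting from the conditional initial law produces exactly $\ppre^S$ \cite[Proposition 3.1]{GTX}. We start \eqref{eq:pre} from $p_T$ to isolate the score error; Corollary \ref{cor:half} treats a Gaussian start.

\begin{assump}\label{as}
~
\begin{enumerate}[label=(\roman*),itemsep=3pt]
\item $p=e^{-U}$, where $U\in C^2(\R^d)$ and $\kappa I\preceq\nabla^2U\preceq\kappa^{-1}I$ for some $\kappa\in(0,1]$.
\item $S$ is a convex Borel set with $0<\rho<1$.
\end{enumerate}
\end{assump}

This assumption is in force everywhere except in Section \ref{sc53}. We use the following known inequalities.

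\begin{proposition}\label{prop:tools}
~
\begin{enumerate}[label=(\roman*),itemsep=3pt]
\item (Brascamp--Lieb \cite{BL}; Cram\'er--Rao.) If $\pi=e^{-V}$ on $\R^k$ and $\nabla^2V\succ0$, then $\Var_\pi f\le\E_\pi[\nabla f\cdot(\nabla^2V)^{-1}\nabla f]$. If also $\nabla^2V\preceq\beta I$, then $\Cov(\pi)\succeq\beta^{-1}I$.
\item (\cite{BL,Ca,OV}.) Let $\pi\propto e^{-V}$ on a convex set, with $\nabla^2V\succeq\alpha I$. Then $C_P(\pi)\le1/\alpha$, $W_2^2(\nu,\pi)\le\frac2\alpha d_{KL}(\nu,\pi)$, and $\E_\pi|f-\E_\pi f|\le C\alpha^{-1/2}\,\E_\pi|\nabla f|$.
\item (\cite{BoL}.) If $C_P(\pi)\le\Lambda$ and $f$ is $1$-Lipschitz, then $\E_\pi\exp(|f-\E_\pi f|/\sqrt\Lambda)\le6$.
\item (\cite{Pe}.) $W_2(\nu,\pi)\le2\sup\{\int f\,d(\nu-\pi):\ f\text{ Lipschitz},\ \E_\pi|\nabla f|^2\le1\}$.
\item (Donsker--Varadhan.) $\E_\nu f\le d_{KL}(\nu,\pi)+\log\E_\pi e^f$.
\end{enumerate}
\end{proposition}

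\section{The guidance length}
\label{sc3}

Let $Y$ solve \eqref{eq:pre} with $\xi=0$ on a filtered space with probability $P$ and expectation $\E$. Put $P^S=P(\cdot\mid Y_T\in S)$, with expectation $\E^S$. Under $P^S$, the reversed path is the forward process started from $\mu$, so $Y_t\sim\mu_\tau$. By Bayes' rule,
\[
\ho(t,y):=P(Y_T\in S\mid Y_t=y)=\rho\,\frac{\mu_\tau(y)}{p_\tau(y)},\qquad
v_\tau:=\nabla\log\ho(t,\cdot)=\nabla\log\mu_\tau-\nabla\log p_\tau .
\]
Define
\begin{equation}\label{eq:ell}
m_\tau=\E_{\mu_\tau}|v_\tau|,\qquad I_\tau=\E_{\mu_\tau}|v_\tau|^2,\qquad \ell=\ell(S)=\int_0^1m_\tau\,d\tau .
\end{equation}
Equivalently, $\rho\,\ell$ is the expected total variation on $[T-1,T]$ of the covariation process $[\ho,Y]$, the error-free version of the process used for training in \cite{GTX}.

Under $P^S$, the process $\overline B=B-\int v_\tau(Y_t)\,dt$ is a Brownian motion. It\^o's formula for $\log\ho$ shows that $H_\tau:=d_{KL}(\mu_\tau,p_\tau)\in[0,\log(1/\rho)]$ satisfies
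\begin{equation}\label{eq:dB}
H_\tau'=-\tfrac12I_\tau,\qquad\text{so}\qquad \ell^2\le\int_0^\infty I_\tau\,d\tau\le2\log(1/\rho).
\end{equation}

\begin{remark}\label{rk:x}
Assumption 4.5(x) of \cite{GTX}, as used in the proof of \eqref{eq:GTX}, requires $\sup_{t<T}\E^S[\ho(t,Y_t)^{-3/2}]<\infty$. This expectation equals $\rho^{-1}\E[\ho(t,Y_t)^{-1/2}]$. Since $\ho(t,Y_t)\to0$ on $\{Y_T\notin S\}$, Fatou's lemma shows that it diverges as $t\uparrow T$ when $\rho<1$. Our lower bounds therefore concern the conclusion drawn from \eqref{eq:GTX}, and do not contradict the theorem under its stated hypotheses.
\end{remark}

\subsection{Concentration of the guidance}

\begin{lemma}\label{lem:hess}
Let $\kappa_\tau=\kappa/(\kappa s_\tau^2+a_\tau^2)\in[\kappa,1]$. For $\tau>0$,
\begin{equation}\label{eq:hess}
\kappa_\tau I\preceq-\nabla^2\log p_\tau\preceq\kappa^{-1}I,\qquad
\kappa_\tau I\preceq-\nabla^2\log\mu_\tau\preceq s_\tau^{-2}I .
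\end{equation}
In particular, $b(t,\cdot)$ is $\kappa^{-1}$-Lipschitz. If $|\xi|_\infty\le\eps$, a solution of \eqref{eq:pre} stays within $2\eps/\kappa$ of the error-free solution with the same starting point and Brownian motion.
\end{lemma}

\begin{proof}
For either initial law, the negative Hessian of the log-density of $X_\tau$ is
\[
s_\tau^{-2}I-a_\tau^2s_\tau^{-4}\Cov(X_0\mid X_\tau=y).
\]
The conditional law has potential $U(x)+|y-a_\tau x|^2/(2s_\tau^2)$, on $\R^d$ or on $S$. Its covariance lies between $0$ and $(\kappa+a_\tau^2/s_\tau^2)^{-1}I$. On $\R^d$ it is at least $(\kappa^{-1}+a_\tau^2/s_\tau^2)^{-1}I$. This gives \eqref{eq:hess}.

The difference $\Delta_t$ of the two solutions satisfies $\frac{d}{dt}|\Delta_t|\le(-\frac12+1-\kappa_\tau)|\Delta_t|+\eps$. Since $\int_0^\infty(1-\kappa_\tau)\,d\tau=\log(1/\kappa)$, Gr\"onwall's inequality gives $|\Delta_t|\le2\eps/\kappa$.
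\end{proof}

The next lemma shows that the length of the guidance along a conditioned path is within $O(1)$ of its mean, however large that mean is. The Lipschitz constant of $v_\tau$ can be of order $1/\tau$, which is not integrable. Convexity of $S$ reduces the fluctuations to $1/\sqrt\tau$.

\begin{lemma}\label{lem:conc}
For $0<\tau\le1$, we have $\E_{\mu_\tau}\exp\big(c\sqrt\tau\,\big||v_\tau|-m_\tau\big|\big)\le6$. Consequently,
\begin{equation}\label{eq:L1L2}
\Var_{\mu_\tau}|v_\tau|\le C/\tau,\qquad \ell\le\int_0^1\sqrt{I_\tau}\,d\tau\le\ell+C,
\end{equation}
and $\mathcal R:=\int_{T-1}^T\big||v_\tau(Y_t)|-m_\tau\big|\,dt$ satisfies $\E^Se^{c\mathcal R}\le6$.
\end{lemma}

\begin{proof}
Put $A=-\nabla^2\log\mu_\tau$ and $A'=-\nabla^2\log p_\tau$, so that $\nabla v_\tau=A'-A$. By the Brascamp--Lieb inequality and \eqref{eq:hess}, for smooth $f$,
\[
\Var_{\mu_\tau}f(v_\tau)\le\E_{\mu_\tau}\big|(A^{-1/2}A'-A^{1/2})(\nabla f)(v_\tau)\big|^2
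\le(\kappa^{-3/2}+s_\tau^{-1})^2\,\E_{\mu_\tau}|(\nabla f)(v_\tau)|^2 .
\]
Hence the law of $v_\tau$ under $\mu_\tau$ has Poincar\'e constant at most $C/\tau$. Proposition \ref{prop:tools}(iii) with $f=|\cdot|$ gives the first claim, and \eqref{eq:L1L2} follows. For the last claim, apply Jensen's inequality with the probability measure $d\tau/(2\sqrt\tau)$ on $(0,1)$.
\end{proof}

\subsection{The likelihood ratio under conditioning}

Call $\zeta$ a \emph{$\delta$-perturbation} if it is progressively measurable, vanishes before time $T-1$, and satisfies $|\zeta_t|\le\delta\le1$. Given such a process, set
\[
F=\int_0^T\zeta_t\cdot dB_t-\frac12\int_0^T|\zeta_t|^2dt,\qquad Q=e^FP .
\]
Then $Q(Y_T\in S)=\rho\,\E^Se^F$, and $Q(\cdot\mid Y_T\in S)$ has density $e^F/\E^Se^F$ with respect to $P^S$. Under $P^S$,
\begin{equation}\label{eq:F}
F=\mathcal M+\int_{T-1}^T\zeta_t\cdot v_\tau(Y_t)\,dt-\frac12\int_{T-1}^T|\zeta_t|^2dt,\qquad \mathcal M=\int_{T-1}^T\zeta_t\cdot d\overline B_t .
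\end{equation}
Put $\Gamma=|\mathcal M|/\delta+\mathcal R+3$. Since $\E^Se^{\pm\mathcal M/\delta}\le e^{1/2}$, Lemma \ref{lem:conc} and H\"older's inequality provide $C_0\ge1$ such that
\begin{equation}\label{eq:Gamma}
|F|\le\delta(\ell+\Gamma),\qquad \E^Se^{\Gamma/C_0}\le2 .
\end{equation}

Any score error can be replaced by a perturbation of this kind. This removes the horizon from our bounds.

\begin{lemma}\label{lem:shift}
Let $|\xi|_\infty\le\eps\le\eps_0$. On a suitable filtered space there is a $C\eps$-perturbation for which $Y_T\sim\ppre$ under $Q$.
\end{lemma}

\begin{proof}
Let $(\widehat Y,\widehat B)$ be a weak solution of \eqref{eq:pre} under a probability $Q$. Let $Y^\circ$ be the error-free strong solution driven by $\widehat B$ from $\widehat Y_0$. Put $\Delta=\widehat Y-Y^\circ$, $\lambda_t=(t-T+1)_+$ and $Y=Y^\circ+\lambda\Delta$. Then $Y_T=\widehat Y_T$ and $dY_t=(b(t,Y_t)+\zeta_t)\,dt+d\widehat B_t$, where
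\[
\zeta_t=b(t,Y_t^\circ)-b(t,Y_t)+\dot\lambda_t\Delta_t+\lambda_t\dot\Delta_t .
\]
This process vanishes before $T-1$, and $|\zeta_t|\le C\eps$ by Lemma \ref{lem:hess}. Set $B=\widehat B+\int\zeta\,dt$ and $P=e^{-F}Q$. By Girsanov's theorem, $B$ is a Brownian motion under $P$, and $Y$ solves the error-free equation.
\end{proof}

\section{Theoretical results}
\label{sc4}

From now on, $\theta=\eps(1+\ell(S))$.

\subsection{Total variation and Wasserstein upper bounds}

\begin{theorem}\label{thm:up}
Let Assumption \ref{as} hold and $|\xi|_\infty\le\eps\le\eps_0$. Then
\[
d_{TV}(\ppre^S,\mu)\le C\min\{\theta,1\},\qquad W_2(\ppre^S,\mu)\le C\min\{\theta,\sqrt\theta\}.
\]
\end{theorem}

\begin{proof}
Take the perturbation of Lemma \ref{lem:shift}, with $\eps_0$ so small that $\delta=C\eps\le1/(4C_0)$. By Jensen's inequality and data processing,
\begin{equation}\label{eq:renyi}
d_{KL}(\ppre^S,\mu)\le\log\frac{\E^Se^{2F}}{(\E^Se^F)^2}.
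\end{equation}
By \eqref{eq:Gamma}, $\E^Se^{2F}\le2e^{2\delta\ell}$ and $\E^Se^F\ge e^{-\E^S|F|}\ge e^{-C\theta}$. So \eqref{eq:renyi} is at most $C\theta$ when $\theta\ge1$. When $\theta\le1$, \eqref{eq:Gamma} gives
\begin{equation}\label{eq:mom}
\E^S\big[|F|^ke^{2|F|}\big]\le C\theta^k\,\E^S\big[(1+\Gamma)^ke^{\Gamma/(2C_0)}\big]\le C\theta^k,\qquad k=2,4 .
\end{equation}
Using $|e^F-1|\le|F|e^{|F|}$, we obtain in this case
\begin{equation}\label{eq:chi}
\E_\mu\Big(\frac{d\ppre^S}{d\mu}-1\Big)^2\le\frac{\E^S(e^F-1)^2}{(\E^Se^F)^2}\le C\theta^2 .
\end{equation}
Therefore $d_{KL}(\ppre^S,\mu)\le C\min\{\theta^2,\theta\}$ in both cases. Pinsker's inequality and Proposition \ref{prop:tools}(ii) for $\mu$ finish the proof.
\end{proof}

\subsection{Matching lower bounds}

\begin{theorem}\label{thm:low}
Let Assumption \ref{as} hold, let $S$ have a free direction $u$, and let $0<\eps\le\eps_0$. There is a score error with $|\xi|_\infty\le\eps$ such that
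\begin{equation}\label{eq:low}
W_2(\ppre^S,\mu)\ge\int u\cdot y\,(\ppre^S-\mu)(dy)\ge c\min\{\theta,\sqrt\theta\}.
\end{equation}
It is a function of $(\tau,y)$ that does not depend on $T$ and vanishes for $\tau>1$. If $\ell\ge\ell_0$, where $\ell_0$ depends only on $\kappa$, it is also smooth and $C\eps/\sqrt\tau$-Lipschitz in $y$.

There is also a score error with $|\xi|_\infty\le\eps$ and $d_{TV}(\ppre^S,\mu)\ge c\min\{\theta,1\}$.
\end{theorem}

The error pushes the sample slightly toward $S$, but only when the free coordinate is predicted to be large. Those trajectories become much more likely to end in $S$, and conditioning then selects them.

\begin{proof}
Let $\varphi(y)=u\cdot y-\int u\cdot x\,\mu(dx)$ and $N_\tau(y)=\E^S[\varphi(Y_T)\mid Y_t=y]$. With $X_0\sim\mu$, differentiation gives $\nabla N_\tau(y)=a_\tau s_\tau^{-2}\Cov(X_0\mid X_\tau=y)\,u$. The covariance is bounded above as in Lemma \ref{lem:hess}. Since $u$ is free, the Cram\'er--Rao inequality applies on every line parallel to $u$ in $S$. It gives $\Var(u\cdot X_0\mid X_\tau=y)\ge(\kappa^{-1}+a_\tau^2/s_\tau^2)^{-1}$, and likewise $\Var_\mu\varphi\ge\kappa$. Thus
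\begin{equation}\label{eq:N}
|\nabla N_\tau|\le2\quad(0<\tau\le1),\qquad u\cdot\nabla N_1\ge\kappa/2,\qquad \kappa\le\Var_\mu\varphi\le1/\kappa .
\end{equation}
In Steps 1--4 we assume $\ell\ge\ell_0\ge1$, with $\ell_0$ chosen in Step 3.

\smallskip
\noindent{\bf Step 1} (The score error). Let $z>0$ be a level, to be chosen bounded below by a constant. Take a smooth $\psi:\R\to[0,1]$ that equals $0$ on $(-\infty,z]$ and $1$ on $[2z,\infty)$, with $|\psi'|\le2/z$. Define
\begin{equation}\label{eq:xi}
\xi(t,y)=\eps\,\psi(N_\tau(y))\,\frac{v_\tau(y)}{\sqrt{|v_\tau(y)|^2+1/\tau}}\;1(0<\tau\le1).
\end{equation}
The map $v\mapsto v/\sqrt{|v|^2+1/\tau}$ is $\sqrt\tau$-Lipschitz, and $v_\tau$ is $C/\tau$-Lipschitz by \eqref{eq:hess}. Hence $\xi$ has the stated regularity. Moreover,
\begin{equation}\label{eq:xiv}
\xi\cdot v_\tau\ge\eps\,\psi(N_\tau)\,(|v_\tau|-\tau^{-1/2})_+\qquad(0<\tau\le1).
\end{equation}
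Let $Q$ correspond to the $\eps$-perturbation $\zeta_t=\xi(t,Y_t)$, and write $\widehat\rho=Q(Y_T\in S)=\ppre(S)$.

Evaluated at $(t,Y_t)$, the functions $\ho$ and $\ho\,(N_\tau-z)$ are $P$-martingales. They converge to $1_S(Y_T)$ and $(\varphi(Y_T)-z)1_S(Y_T)$ in $L^2(P)$, hence in $L^1(Q)$. Their drifts under $Q$ are
\[
\ho\,\xi\cdot v_\tau\ge0\qquad\text{and}\qquad\ho\,\big[(N_\tau-z)\,\xi\cdot v_\tau+\xi\cdot\nabla N_\tau\big]\ge-2\eps\ho,
\]
because $\xi=0$ where $N_\tau\le z$. The stochastic integrals are true martingales before time $T$, as the gradients grow polynomially. The first drift gives $\E_Q\ho(t,Y_t)\le\widehat\rho$. Integrating the second from time $T-1$, up to which $Q$ and $P$ agree, gives
\[
\E_Q[(\varphi(Y_T)-z)1_S(Y_T)]\ge-z\rho-2\eps\widehat\rho .
\]
Dividing by $\widehat\rho$, we find
\begin{equation}\label{eq:shiftmean}
\int\varphi\,d\ppre^S\ge z\,(1-\rho/\widehat\rho)-2\eps .
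\end{equation}

\smallskip
\noindent{\bf Step 2} (The gain in probability). By \eqref{eq:F} and \eqref{eq:xiv},
\[
F\ge\eps\int_{T-1}^T\psi(N_\tau(Y_t))\,m_\tau\,dt-\eps\Gamma .
\]
Let $\Pi$ be a probability with $d_{KL}(\Pi,P^S)<\infty$. Apply Proposition \ref{prop:tools}(v) to $F$ and to $\Gamma/C_0$. If $C_0\eps\le1$, this yields
\begin{equation}\label{eq:gain}
\log\frac{\widehat\rho}{\rho}=\log\E^Se^F\ge\eps\int_{T-1}^T\Pi\big(N_\tau(Y_t)\ge2z\big)\,m_\tau\,dt-2\,d_{KL}(\Pi,P^S)-C_0\eps .
\end{equation}

\smallskip
\noindent{\bf Step 3} (A constant level). Let $\tau\le1$. Under $\mu_\tau$, the variable $N_\tau$ is centered, and its covariance with $u\cdot y$ is $a_\tau\Var_\mu\varphi\ge\kappa/2$. Since $\Var_{\mu_\tau}(u\cdot y)\le1/\kappa$, its second moment is at least $c$. Its fourth moment is at most $\E_\mu\varphi^4\le C$. H\"older's inequality gives $\E_{\mu_\tau}(N_\tau)_+=\frac12\E_{\mu_\tau}|N_\tau|\ge c$. By the Paley--Zygmund inequality, there are constants $z_0,c_0$ such that $\mu_\tau(N_\tau\ge2z_0)\ge c_0$.

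Take $z=z_0$ and $\Pi=P^S$ in \eqref{eq:gain}. For $\ell_0\ge2C_0/c_0$ we get $\log(\widehat\rho/\rho)\ge c_0\eps\ell/2$. Then \eqref{eq:shiftmean} is at least $c\min\{\eps\ell,1\}-2\eps$. After increasing $\ell_0$ and decreasing $\eps_0$,
\begin{equation}\label{eq:lin}
\int\varphi\,d\ppre^S\ge c\min\{\eps\ell,1\}.
\end{equation}

\smallskip
\noindent{\bf Step 4} (A high level). Suppose now that $\eps\ell\ge C_1$, a large constant. Put $r=\sqrt{\eps\ell/8}$ and $z=\kappa r/8$, and define
\[
\frac{d\Pi}{dP^S}=\frac{\mu_1(Y_{T-1}-ru)}{\mu_1(Y_{T-1})}.
\]
This translates the law of $Y_{T-1}$ by $ru$ and keeps the later transitions. Taylor's formula, \eqref{eq:hess} and $\E_{\mu_1}\nabla\log\mu_1=0$ give $d_{KL}(\Pi,P^S)\le r^2/(2s_1^2)\le r^2$.

Under $\Pi$, the process $N_\tau(Y_t)$ is still a martingale on $[T-1,T]$ ending at $\varphi(Y_T)$. By \eqref{eq:N}, its mean is at least $\kappa r/2=4z$. Its variance is at most
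\[
\Var_{\mu_1}N_1(\cdot+ru)+\sup_y\Var(u\cdot X_0\mid X_1=y)\le5/\kappa .
\]
For $C_1$ large, Chebyshev's inequality gives $\Pi(N_\tau(Y_t)\ge2z)\ge1/2$. Then \eqref{eq:gain} yields $\log(\widehat\rho/\rho)\ge\eps\ell/4-1\ge1$, and \eqref{eq:shiftmean} yields
\[
\int\varphi\,d\ppre^S\ge z/2-2\eps\ge c\sqrt{\eps\ell}.
\]
Using \eqref{eq:lin} when $\eps\ell<C_1$, we have proved \eqref{eq:low} for $\ell\ge\ell_0$.

\smallskip
\noindent{\bf Step 5} (Short guidance). If $\ell<\ell_0$, it suffices to shift the mean by $c\eps$. Let $\delta=\kappa\eps/2$, $\lambda_t=(t-T+1)_+$ and
\[
\xi(t,y)=b(t,y-\delta\lambda_tu)-b(t,y)+\delta\dot\lambda_tu .
\]
Then $|\xi|_\infty\le\eps$, and adding $\delta\lambda_tu$ to the error-free process solves \eqref{eq:pre}. Since $u$ is free, $\ppre^S$ is the translate of $\mu$ by $\delta u$.

\smallskip
\noindent{\bf Step 6} (Total variation). Replacing $\eps$ by $\min\{\eps,1/(1+\ell)\}$, we may assume $\theta\le1$. Take the error in \eqref{eq:low} and put $g=d\ppre^S/d\mu-1$. H\"older's inequality under $\mu$ and \eqref{eq:chi} give
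\[
c\theta\le\E_\mu[\varphi g]\le\|\varphi\|_4\,\|g\|_1^{1/2}\,\|g\|_2^{1/2}\le C\sqrt{\theta\,\|g\|_1}.
\]
Hence $d_{TV}(\ppre^S,\mu)=\frac12\|g\|_1\ge c\theta$.
\end{proof}

\subsection{Bounds on the guidance length}

\begin{theorem}\label{thm:len}
Let Assumption \ref{as} hold. Put $D=W_2(\mu,p)$ and $n=\min\{d,\log(1/\rho)\}$. Then
\[
cD-1\le\ell(S)\le CD\sqrt{\log(2+n/D^2)} .
\]
\end{theorem}

\begin{proof}
Let $D_\tau=W_2(\mu_\tau,p_\tau)$. Then $0<D_\tau\le D$, and $D_\tau\to D$ as $\tau\downarrow0$. Let $(X,X')$ be an optimal coupling of $\mu_\tau$ and $p_\tau$. The two curves solve continuity equations with velocities $-\frac12(y+\nabla\log\mu_\tau)$ and $-\frac12(y+\nabla\log p_\tau)$. For almost every $\tau$, the derivative of $D_\tau^2$ is twice the expected inner product of $X-X'$ with the difference of the velocities \cite[Theorem 23.9]{Vi}. That is,
\begin{equation}\label{eq:dW}
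(D_\tau^2)'=-D_\tau^2-\underbrace{\E[(X-X')\cdot v_\tau(X)]}_{(a)}+\underbrace{\E\big[(X-X')\cdot(\nabla\log p_\tau(X')-\nabla\log p_\tau(X))\big]}_{(b)} .
\end{equation}
By \eqref{eq:hess}, $0\le(b)\le D_\tau^2/\kappa$. Also
\begin{equation}\label{eq:tangent}
H_\tau+\tfrac\kappa2D_\tau^2\le(a)\le D_\tau\sqrt{I_\tau}.
\end{equation}
The left inequality is the tangent inequality for the $\kappa$-displacement convex functional $d_{KL}(\cdot,p_\tau)$ \cite{OV}, \cite[Theorem 23.14]{Vi}. The right one is Cauchy--Schwarz.

\smallskip
\noindent{\bf Step 1} (Lower bound). By \eqref{eq:tangent}, $D_\tau\le C\sqrt{I_\tau}$. By \eqref{eq:dW}, $-D_\tau'\le\frac12(D_\tau+\sqrt{I_\tau})\le C\sqrt{I_\tau}$. So for each $r\in(0,1)$,
\[
D\le C\sqrt{I_r}+C\int_0^1\sqrt{I_\tau}\,d\tau .
\]
Integrating in $r$ and using \eqref{eq:L1L2} gives $D\le C(1+\ell)$.

\smallskip
\noindent{\bf Step 2} (Upper bound). The same two displays give $H_\tau\le-(D_\tau^2)'+(\kappa^{-1}-1)D^2$. With \eqref{eq:dB},
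\[
\int_0^1\tau I_\tau\,d\tau=2\int_0^1(H_\tau-H_1)\,d\tau\le2D^2/\kappa .
\]
By Cauchy--Schwarz, $\int_\delta^1\sqrt{I_\tau}\,d\tau\le CD\sqrt{\log(1/\delta)}$ for every $\delta\in(0,1)$.

On $(0,\delta)$ we have two estimates. First, \eqref{eq:dB} gives $\int_0^\delta\sqrt{I_\tau}\,d\tau\le\sqrt{2\delta\log(1/\rho)}$. Second, integration by parts and \eqref{eq:hess} give $\E_{\mu_\tau}|\nabla\log\mu_\tau|^2\le d/s_\tau^2$ and $\E_{p_\tau}|\nabla\log p_\tau|^2\le d/\kappa$. As $\nabla\log p_\tau$ is $\kappa^{-1}$-Lipschitz,
\begin{equation}\label{eq:dim}
\sqrt{I_\tau}\le C\big(\sqrt{d/\tau}+D\big),\qquad0<\tau\le1 .
\end{equation}
Hence $\int_0^\delta\sqrt{I_\tau}\,d\tau\le C(\sqrt{n\delta}+D)$. Choose $\delta=D^2/(D^2+n)$.
\end{proof}

\section{Extensions}
\label{sc5}

\subsection{Constraints without a free direction}

Theorem \ref{thm:up} holds for every convex set, but it need not be attained: the Wasserstein error is at most the diameter of $S$. To first order in $\eps$, the correction is a weight in the definition of the length. Let $\sigma^2$ be the largest eigenvalue of $\Cov(\mu)$, and put
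\[
w_\tau=\frac{\sigma^2}{\sqrt{\sigma^2+\tau}},\qquad
\chi(S)=\int_0^1w_\tau\,(m_\tau+\tau^{-1/2})\,d\tau,\qquad K=\frac{C_P(\mu)}{\sigma^2}.
\]
We have $1\le K\le1/(\kappa\sigma^2)$. Since $\mu$ is log-concave, Klartag's theorem \cite{Kl} also gives $K\le C\log(d+1)$.

\begin{theorem}\label{thm:all}
Let Assumption \ref{as} hold, $\eps\le\eps_0$ and $\theta\le1$. Then
\[
cK^{-2}\eps\,\chi(S)-C\theta^2\le\sup_{|\xi|_\infty\le\eps}W_2(\ppre^S,\mu)\le CK\eps\,\chi(S)+C\theta^2 .
\]
\end{theorem}

\begin{proof}
Write $\Lambda=C_P(\mu)$, $\chi_0=\int_0^1w_\tau\tau^{-1/2}d\tau$ and $\chi_1=\int_0^1w_\tau m_\tau\,d\tau$. Norms of functions indexed by $\tau$ are taken under $\mu_\tau$.

\smallskip
\noindent{\bf Step 1} (Linearization). Let $f$ be Lipschitz with $\E_\mu f=0$ and $\E_\mu|\nabla f|^2\le1$, so that $\E_\mu f^2\le\Lambda\le1/\kappa$. Put $f_\tau(y)=\E^S[f(Y_T)\mid Y_t=y]$. Then $f_\tau(Y_t)$ is a $P^S$-martingale with differential $\nabla f_\tau\cdot d\overline B_t$. For a $C\eps$-perturbation, \eqref{eq:mom} gives $\|e^F-1-F\|_{L^2(P^S)}\le C\theta^2$, and $1/\E^Se^F=1+O(\theta)$. By \eqref{eq:F} and It\^o's isometry,
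\begin{equation}\label{eq:first}
\int f\,d\ppre^S=\E^S[f(Y_T)F]+O(\theta^2)=\E^S\int_{T-1}^T\zeta_t\cdot(f_\tau v_\tau+\nabla f_\tau)(Y_t)\,dt+O(\theta^2).
\end{equation}

\smallskip
\noindent{\bf Step 2} (Upper bound). We use the variance decay argument of \cite{KO,GMRR}. Poincar\'e constants are subadditive under convolution, so $C_P(\mu_\tau)\le\Lambda+\tau$. Thus
\[
\frac{d}{d\tau}\|f_\tau\|_2^2=-\|\nabla f_\tau\|_2^2\le-\frac{\|f_\tau\|_2^2}{\Lambda+\tau}.
\]
This gives the first of the bounds
\begin{equation}\label{eq:decay}
\|f_\tau\|_2\le\frac{\Lambda}{\sqrt{\Lambda+\tau}}\le Kw_\tau,\qquad\int_0^1\|\nabla f_\tau\|_2\,d\tau\le2K\chi_0 .
\end{equation}
For the second, sum $\int_r^{2r}\|\nabla f_\tau\|_2\,d\tau\le\sqrt r\,\|f_r\|_2\le2K\int_{r/2}^rw_\tau\tau^{-1/2}d\tau$ over $r=2^{-j}$, $j\ge1$. By \eqref{eq:L1L2}, the right side of \eqref{eq:first} is at most $CK\eps\chi+C\theta^2$. Lemma \ref{lem:shift} and Proposition \ref{prop:tools}(iv) give the upper bound.

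\smallskip
\noindent{\bf Step 3} (Lower bound). Let $u$ be a top unit eigenvector of $\Cov(\mu)$, and let $f$ be $u\cdot y$ minus its mean. For $\tau\le1$, let $\xi$ have length $\eps$ and point along $f_\tau v_\tau+\nabla f_\tau$; set $\xi=0$ where this vector vanishes or $\tau>1$. By \eqref{eq:first}, it suffices to show that
\[
G:=\int_0^1G_\tau\,d\tau\ge cK^{-2}\chi,\qquad\text{where }G_\tau=\|f_\tau v_\tau+\nabla f_\tau\|_1 .
\]
Let $\omega=c_1/\sqrt{\sigma^2+\tau}$ and $\Phi(y)=\exp(i\omega\,u\cdot y)$. Log-concavity gives $\E_\mu|f|^3\le C\sigma^3$. For $c_1$ small and $\tau\le1$, Taylor's formula yields
\begin{equation}\label{eq:four}
\|f_\tau\|_1\ge|\E_{\mu_\tau}[f_\tau\Phi]|=e^{-\omega^2s_\tau^2/2}\,\big|\E_\mu[fe^{i\omega a_\tau f}]\big|\ge c\,w_\tau .
\end{equation}
We derive three inequalities from this.

First, $\ho f_\tau$ is centered under $p_\tau$, with $\E_{p_\tau}|\ho f_\tau|=\rho\|f_\tau\|_1$ and $\E_{p_\tau}|\nabla(\ho f_\tau)|=\rho\,G_\tau$. The $L^1$ inequality in Proposition \ref{prop:tools}(ii) gives $G_\tau\ge cw_\tau$, hence $G\ge c\sigma^2$.

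Second, integration by parts gives
\[
\E_{\mu_\tau}\big[\Phi\,u\cdot(f_\tau v_\tau+\nabla f_\tau)\big]=-\E_{\mu_\tau}\big[f_\tau\Phi\,(i\omega+u\cdot\nabla\log p_\tau)\big].
\]
The factor $i\omega+u\cdot\nabla\log p_\tau$ has a mean of modulus at least $\omega$, and standard deviation at most $\sqrt{\Lambda+\tau}/\kappa$. By \eqref{eq:decay} and \eqref{eq:four}, $G_\tau\ge c\sigma^2/(\sigma^2+\tau)-\Lambda/\kappa$. Since $\chi_0\asymp\sigma^2\log(1+\sigma^{-2})$, we get $G\ge c\chi_0-CK\sigma^2$.

Third, \eqref{eq:L1L2} gives $G_\tau\ge m_\tau\|f_\tau\|_1-C\tau^{-1/2}\|f_\tau\|_2-\|\nabla f_\tau\|_2$. Hence $G\ge c\chi_1-CK\chi_0$.

The first two inequalities imply $\chi_0\le CKG$. The third then implies $\chi_1\le CK^2G$.
\end{proof}

\subsection{Guidance computed from the data}

The function $\ho$ is what a perfect classifier would learn from noised data. It is not the $h$-function of the pretrained dynamics, yet guiding with it avoids the amplification.

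\begin{proposition}\label{prop:data}
Let Assumption \ref{as} hold and $|\xi|_\infty\le\eps$. The sampler
\[
dY_t=(b+\xi+\nabla\log\ho)(t,Y_t)\,dt+dB_t,\qquad Y_0\sim\mu_T,
\]
satisfies $Y_T\in S$ almost surely, and $W_2(\mathrm{Law}(Y_T),\mu)\le2\eps/\kappa$.
\end{proposition}

\begin{proof}
By Girsanov's theorem, the path law is equivalent to the law of $Y$ under $P^S$. This gives the first claim. The error-free drift is $\frac12y+\nabla\log\mu_\tau$. The coupling estimate in Lemma \ref{lem:hess} used only the lower bound in \eqref{eq:hess}, which also holds for $\mu_\tau$. Apply it on $[0,T)$ and let $t\uparrow T$.
\end{proof}

\subsection{Mean-square score errors}
\label{sc53}

The total variation bound of \cite{GTX} is stated for general data and mean-square errors. The optimal power of $\rho$ in that setting follows from an elementary argument.

\begin{proposition}\label{prop:L2}
Let $p$ have a finite second moment, and let $S$ be Borel with $\rho>0$. If $\xi$ is bounded and $\sup_t\E_{p_\tau}|\xi(t,\cdot)|^2\le\eps^2$, then
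\[
d_{TV}(\ppre^S,\mu)\le\frac\eps2\sqrt{T/\rho}.
\]
For all $\eps>0$, $\rho\in(0,1)$ and $T\ge1$, there is such an example in $\R^2$, with $S$ a half-plane, in which $d_{TV}(\ppre^S,\mu)\ge c\min\{\eps/\sqrt\rho,1\}$ and $W_2(\ppre^S,\mu)\ge c\eps/\sqrt\rho$. Here $c$ is universal.
\end{proposition}

\begin{proof}
Girsanov's theorem gives $d_{KL}(p,\ppre)\le\eps^2T/2$, as in \cite{CCL}. The chain rule for the partition $\{S,S^c\}$ gives $d_{KL}(p,\ppre)\ge\rho\,d_{KL}(\mu,\ppre^S)$. Now apply Pinsker's inequality.

For the example, let the first coordinate be uniform on $[R,R+1]$ with probability $\rho$, and uniform on $[-R-1,-R]$ otherwise. Let the second be an independent standard Gaussian. Take $S=\{y_1>0\}$ and
\[
\xi=\big(0,\;\eps(2\rho)^{-1/2}\,1(y_1>0,\ \tau\le1)\big).
\]
The first coordinate is unaffected by $\xi$. As $R\to\infty$, it keeps its sign on $[T-1,T]$ with probability tending to one. So the mean-square bound holds for large $R$. The second marginal of $\ppre^S$ converges to $\mathcal N\big(2(1-e^{-1/2})\eps/\sqrt{2\rho},\,1\big)$, while that of $\mu$ is $\mathcal N(0,1)$. Both lower bounds follow for large $R$.
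\end{proof}

\section{Examples}
\label{sc6}

\subsection{Stress testing}

The financial stress event in \cite{GTX} is a threshold on one linear functional, so it is a half-space. The next result concerns the sampler as run there, from Gaussian noise. Let $\widetilde p^S_{\rm pre}$ be the terminal law of the diffusion with drift $b+\xi+\nabla\log h$ started from $\mathcal N(0,I)$, where $h$ is the exact $h$-function of \eqref{eq:pre}.

\begin{corollary}\label{cor:half}
Let $p$ be a centered isotropic Gaussian on $\R^2$, let $S=\{y_1>R\}$, and fix $0<\eps\le\eps_0$. For all large $R$ there is a score error with $|\xi|_\infty\le\eps$ and $\int_0^T|\nabla\xi(t,\cdot)|_\infty\,dt\le C\eps$ such that
\[
\liminf_{T\to\infty}W_2(\widetilde p^S_{\rm pre},\mu)\ge c\sqrt\eps\,\log^{1/4}(1/\rho).
\]
\end{corollary}

Here $\eta=0$, and the initialization term in \eqref{eq:GTX} vanishes as $T\to\infty$. The parameter $\gamma$ bounds the difference between $\exp\int\nabla(b+\xi)$ and $\exp\int\nabla b$ along paths. Since $\nabla b$ is a multiple of the identity, we may take $\gamma\le C\eps$. So \eqref{eq:GTX} cannot hold with a constant independent of $S$.

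\begin{proof}
For large $R$ we have $D\ge R$ and $\log(1/\rho)\asymp R^2$. Theorem \ref{thm:len} and \eqref{eq:dB} give $\ell\asymp\sqrt{\log(1/\rho)}$. Theorem \ref{thm:low} provides an error for which $\ppre^S$ obeys the claimed bound, and this law does not depend on $T$.

Start \eqref{eq:pre} at a point $y$. Then $Y_{T-1}$ has the law of $X_1$ given $X_T=y$, which tends to $p_1$ in total variation as $T\to\infty$. Hence $\mathrm{Law}(Y_T\mid Y_0=y,\,Y_T\in S)\to\ppre^S$ in total variation. The law $\widetilde p^S_{\rm pre}$ is the mixture of these laws over $y\sim\mathcal N(0,I)$, so it has the same limit. Lower semicontinuity of $W_2$ concludes the proof.
\end{proof}

\begin{remark}
Let $p=\mathcal N(0,1)$ and $S=(R,\infty)$, with $R$ large. Then $\sigma\asymp1/R$, and $m_\tau\ge|\E_{\mu_\tau}v_\tau|\ge a_\tau R$. With \eqref{eq:dim}, this gives $\chi(S)\asymp1/R$. As $\eps\to0$, the worst-case Wasserstein error is thus of order $\eps/R$ by Theorem \ref{thm:all}. Adding one independent, unconstrained Gaussian coordinate raises it to order $\eps R$.

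In contrast, for the standard Gaussian on $\R^2$, the strip $\{|y_1|\le r\}$ has $D\le2$. Hence $\ell\le C$, although $\rho\to0$ as $r\to0$.
\end{remark}

\subsection{Polyhedra with long guidance}

In this subsection $p$ is the standard Gaussian in the relevant dimension. Thus $\kappa=1$ and all constants are universal.

\begin{theorem}\label{thm:poly}
For every $D\ge1$ and $n\ge CD^2$ there is a convex polyhedron $S\subset\R^d$ with a free direction such that
\[
\log(1/\rho)\le d\le n,\qquad W_2(\mu,p)\le D,\qquad 1+\ell(S)\ge cD\sqrt{\log(2+n/D^2)} .
\]
\end{theorem}

So the upper bound in Theorem \ref{thm:len} is sharp in $d$ and in $\rho$ simultaneously. For $D=1$ and $n\to\infty$, the two theorems give $\ell\asymp\sqrt{\log d}\asymp\sqrt{\log\log(1/\rho)}\to\infty$. The building block is a set whose guidance acts at the single noise scale $M^{-2}$.

\begin{lemma}\label{lem:block}
There are constants $\alpha\in(0,1)$ and $C_2$ with the following property. For each large integer $M$, some convex polyhedron $S_M\subset\R^{5M^{10}}$ satisfies
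\[
p(S_M)\ge3/4,\qquad W_2\big(p(\cdot\mid S_M),p\big)\le C_2/M,\qquad I_\tau\ge cM^2\quad\text{for }0<\tau\le\alpha M^{-2}.
\]
\end{lemma}

\begin{proof}
{\bf Step 1} (The set). Let $q=\mathbb P(\mathcal N(0,1)>M)$ and $L=\lfloor1/(4q)\rfloor$. For large $M$, we have $1/5\le Lq\le1/4$ and $L\le CMe^{M^2/2}\le e^{M^2}$. By Hoeffding's inequality, two independent normalized random sign vectors in dimension $5M^{10}$ have inner product exceeding $M^{-4}$ in absolute value with probability at most $2e^{-5M^2/2}$. A union bound gives unit vectors $u_1,\dots,u_L$ with $|u_i\cdot u_j|\le M^{-4}$ for $i\ne j$. Set
\[
S_M=\{y:\ u_i\cdot y\le M\text{ for all }i\},\qquad\rho=p(S_M)\ge1-Lq\ge3/4 .
\]
The standard bivariate Gaussian density with correlation $r$, evaluated at $(M,M)$, is
\[
\phi(r)=\frac{e^{-M^2/(1+r)}}{2\pi\sqrt{1-r^2}} .
\]
The bound on $L$ implies
\begin{equation}\label{eq:phi}
L^2\phi(r)\le CM^2\quad\text{for }|r|\le M^{-4},\qquad L\,\phi(a_\tau^2)\le\frac{CM}{s_\tau}\,e^{-M^2s_\tau^2/4}.
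\end{equation}
The probability that both coordinates exceed $M$ has derivative $\phi(r)$ in $r$. By Bonferroni's inequality, $1-\rho\ge Lq-\frac12(Lq)^2-CM^{-2}\ge1/8$.

\smallskip
\noindent{\bf Step 2} (Its Dirichlet energy). At noise time $\tau$, the $h$-function is $\ho_\tau(y)=\mathbb P(a_\tau y+s_\tau Z\in S_M)$. Put $\mathcal E(\tau)=\E_p|\nabla\ho_\tau|^2$. The divergence theorem gives $\nabla\ho_\tau=-a_\tau\sum_ig_iu_i$, where $g_i(y)$ is the integral of the $\mathcal N(a_\tau y,s_\tau^2I)$ density over the $i$th facet.

Enlarging the facet to its hyperplane bounds $g_i(y)$ by the density of $u_i\cdot(a_\tau y+s_\tau Z)$ at $M$. Therefore $0\le\E_p[g_ig_j]\le\phi(a_\tau^2\,u_i\cdot u_j)$. By \eqref{eq:phi},
\begin{equation}\label{eq:energy}
\mathcal E(\tau)\le a_\tau^2\sum_{i,j}|u_i\cdot u_j|\,\phi(a_\tau^2\,u_i\cdot u_j)\le\frac{CM}{\sqrt\tau}\,e^{-M^2\tau/8}+\frac{C}{M^2}\,e^{-\tau}.
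\end{equation}
Here we used $s_\tau^2\ge\frac12\min\{\tau,1\}$.

\smallskip
\noindent{\bf Step 3} (Consequences). For Lipschitz $f$, the Ornstein--Uhlenbeck semigroup gives
\[
\Cov_p(f,1_{S_M})=\frac12\int_0^\infty\E_p[\nabla f\cdot\nabla\ho_\tau]\,d\tau .
\]
By Proposition \ref{prop:tools}(iv) and \eqref{eq:energy}, $W_2(p(\cdot\mid S_M),p)\le\rho^{-1}\int_0^\infty\sqrt{\mathcal E(\tau)}\,d\tau\le C_2/M$.

The Hermite expansion shows that $\mathcal E$ is nonincreasing, with $\int_0^\infty\mathcal E\,d\tau=\rho(1-\rho)\ge3/32$. By \eqref{eq:energy}, for a small fixed $\alpha$ and all large $M$, at least half of this integral comes from $[\alpha M^{-2},\alpha^{-1}M^{-2}]$. Monotonicity gives $\mathcal E(\tau)\ge cM^2$ for $\tau\le\alpha M^{-2}$. Finally, $I_\tau=\rho^{-1}\E_p[|\nabla\ho_\tau|^2/\ho_\tau]\ge\mathcal E(\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
Let $J$ be a large integer. Put $\beta=D^2/(C_2^2J)$ and $k_j=\lfloor\beta4^j\rfloor$ for $J<j\le2J$. Since $D\ge1$, we have $k_j\ge\beta4^j/2$ once $J$ exceeds a universal constant. Define
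\[
S=\R\times\prod_{j=J+1}^{2J}(S_{2^j})^{k_j}.
\]
The first coordinate is free, and $\mu$ is a product measure. Coupling factor by factor gives
\[
W_2^2(\mu,p)\le\sum_jk_j\,C_2^2\,4^{-j}\le D^2 .
\]
Each factor has probability at least $3/4$, so $\log(1/\rho)\le d$. The dimension is
\[
d=1+5\sum_jk_j2^{10j}\le C_3D^22^{24J}.
\]

The quantity $I_\tau$ is additive over factors. On the interval $(\alpha4^{-j-1},\alpha4^{-j}]$, Lemma \ref{lem:block} gives $I_\tau\ge ck_j4^j\ge c\beta16^j$. These $J$ intervals are disjoint, and each contributes at least $c\sqrt\beta$ to $\int_0^1\sqrt{I_\tau}\,d\tau$. By \eqref{eq:L1L2},
\[
1+\ell(S)\ge cJ\sqrt\beta\ge cD\sqrt J .
\]
Take $J=\lfloor\frac1{24}\log_2(n/(C_3D^2))\rfloor$, so that $d\le n$. If $n/D^2$ exceeds a large constant, then $J$ is admissible and $J\ge c\log(2+n/D^2)$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AC} J.~M. Altschuler and S.~Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520, 2023.

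\bibitem{ATW} M.~Arnaudon, A.~Thalmaier, and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. \emph{Bull. Sci. Math.}, 130:223--233, 2006.

\bibitem{BoL} S.~Bobkov and M.~Ledoux. Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution. \emph{Probab. Theory Related Fields}, 107:383--400, 1997.

\bibitem{BL} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22:366--389, 1976.

\bibitem{Ca} L.~A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.}, 214:547--563, 2000.

\bibitem{CDJ} J.~Chang, C.~Duan, Y.~Jiao, R.~Li, Y.~Xu, and J.~Z. Yang. Inference-time alignment for diffusion models via variationally stable Doob's matching. arXiv:2601.06514, 2026.

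\bibitem{CCL} S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim, and A.~R. Zhang. Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions. In \emph{ICLR}, 2023.

\bibitem{CEP} S.~Chewi, K.~Eichinger, and A.-A. Pooladian. Near-Lipschitz stability of the Kim--Milman flow map. arXiv:2606.23383, 2026.

\bibitem{CL} N.~Cvetkovi\'c and H.~C. Lie. Upper and lower bounds for local Lipschitz stability of Bayesian posteriors. arXiv:2505.23541, 2025.

\bibitem{DKPR} P.~Dupuis, M.~A. Katsoulakis, Y.~Pantazis, and L.~Rey-Bellet. Sensitivity analysis for rare events based on R\'enyi divergence. \emph{Ann. Appl. Probab.}, 30, 2020.

\bibitem{GMRR} G.~Giapitzakis, A.~Moitra, A.~Risteski, and D.~Rohatgi. Error accumulation in reverse diffusion with an imperfect score: beyond path-space analyses. arXiv:2611.23617, 2026.

\bibitem{GTX} Z.~Guo, W.~Tang, and R.~Xu. Conditional diffusion guidance under hard constraint: a stochastic analysis approach. arXiv:2602.05533, version of June 2026.

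\bibitem{GBR} C.~Gupta, S.~Balakrishnan, and A.~Ramdas. Path length bounds for gradient descent and flow. \emph{J. Mach. Learn. Res.}, 22, 2021.

\bibitem{Kl} B.~Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inven. Anal.}, Paper No.~4, 2023.

\bibitem{KO} B.~Klartag and O.~Ordentlich. The strong data processing inequality under the heat flow. \emph{IEEE Trans. Inform. Theory}, 71, 2025.

\bibitem{LYL} P.~Luo, Y.~Yao, and B.~Li. Guidance-induced activation of score estimation errors in diffusion models. arXiv:2611.28451, 2026.

\bibitem{Na} F.~Nazarov. On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1807, pages 169--187. Springer, 2003.

\bibitem{OV} F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, 173:361--400, 2000.

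\bibitem{Pe} R.~Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.}, 24:1489--1501, 2018.

\bibitem{SBW} S.~Sahu, A.~Banerjee, and Y.~Wu. Provably reliable classifier guidance via cross-entropy control. arXiv:2601.21200, 2026.

\bibitem{Sp} B.~Sprungk. On the local Lipschitz stability of Bayesian inverse problems. \emph{Inverse Problems}, 36:055015, 2020.

\bibitem{Su} D.~Suchkov. WEIRDO: weak residual regularized Doob's $h$-transform diffusion alignment. arXiv:2609.39531, 2026.

\bibitem{Vi} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{XGP} Z.~Xun, S.~Gupta, and E.~Price. Posterior sampling by combining diffusion models with annealed Langevin dynamics. In \emph{NeurIPS}, 2025.

\bibitem{ZY} Q.~Zhu, Z.~Ye, H.~Liu, Z.~Wang, and M.~Chen. Training-free adaptation of diffusion models via Doob's $h$-transform. arXiv:2602.16198, 2026.

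\end{thebibliography}

\end{document}
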